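# Beating the $1/\sqrt K$ Rate of the Stochastic Levenberg-Marquardt Method in Fixed Dimension Using a Sampled Warm Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong et al. proved that $K$ iterations of the Stochastic Levenberg-Marquardt (SLM) method reduce the average expected squared gradient norm to $O(K^{-1/2})$. They assume a smooth objective, a bounded Jacobian and a bounded stochastic gradient. We drop the last assumption, suppose that the minimum is attained, and improve the exponent. For $d\ge3$ parameters, SLM with a sampled warm start achieves $O(K^{-1/2-1/(d+2)})$ using at most $2K$ minibatches. The method needs no problem constants and no smoothness bound on individual residuals. The constant in its rate depends on the distance to a minimizer. For $d\ge23$, we prove that the exponent is minimax optimal among all randomized algorithms when this distance is bounded and the number of residuals is unrestricted. For bounded stochastic gradients and large $K$, a tuned version matches the lower bound up to a factor depending only on $d$.

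**Keywords:** Non-linear Least Squares · Stochastic Levenberg-Marquardt · Warm Start · Oracle Complexity

## 1 Introduction

**Many Residuals and Few Parameters.** Hong et al. [1] use SLM to identify atmospheric turbulence profiles for adaptive optics. Their least squares problem has about $2\cdot10^8$ residuals and only 30 parameters, so each iteration builds its Gauss-Newton model from a small random subset of the residuals. Their main theorem gives the rate $O(K^{-1/2})$ for the squared gradient norm, which is also the rate of stochastic gradient descent (SGD).

**Exploiting the Small Dimension.** That rate is optimal when the dimension may grow with $K$ [3]. In parameter identification, however, the dimension is fixed. We show that half of the sampling budget is then better spent on choosing the starting point. A good start allows a larger regularization parameter, which in turn suppresses more of the sampling noise.

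We make two contributions.

- For $d\ge3$, a smooth objective that attains its minimum, and a bounded sampled Jacobian, we prove the rate $O(K^{-1/2-1/(d+2)})$ (Theorem 1). The SLM iteration itself is unchanged.
- For $d\ge23$, bounded stochastic gradients, a minimizer in a given cube and an unrestricted number of residuals, we determine the minimax error for large $K$ up to a factor depending only on $d$ (Corollary 2 and Theorem 2).

For $d=30$, the optimal exponent is therefore $17/32$.

Section 2 gives the problem and reviews earlier work. Section 3 describes the sampling model. Section 4 analyzes the algorithm. Section 5 constructs a hard landscape, and Section 6 uses it to prove the lower bound. Section 7 concludes.

## 2 Problem Statement and Related Work

We study

$$\min_{x\in\mathbb R^d} f(x):=\tfrac12\|F(x)\|^2=\tfrac12\sum_{i=1}^N F_i(x)^2,\tag{1}$$

with twice continuously differentiable $F_i$. Let $L$ be the smoothness constant of $f$, and let $G$ and $\kappa$ bound the stochastic gradient and the sampled Jacobian. With regularization $\mu=\mu_0\sqrt{K+1}$, Theorem 1 of [1] states that

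$$\frac1{K+1}\sum_{k=0}^K\mathbb E\|\nabla f(x^k)\|^2\le\frac1{\sqrt{K+1}}\Big(\mu_0f(x^0)+\frac{(2\kappa^2+L)G^2}{2\mu_0}\Big).\tag{2}$$

Like (2), the bounds we seek have no explicit dependence on $N$.

Ghadimi and Lan [2] obtain the exponent $1/2$ for SGD. Arjevani et al. [3] prove it optimal, using instances whose dimension grows polynomially with the budget. Variance reduction reaches the exponent $2/3$ [4], but requires the sampled gradients to be Lipschitz in mean square. The assumptions behind (2) give no such bound. Other stochastic Levenberg-Marquardt and Gauss-Newton analyses use models that are accurate with a prescribed probability [5], or treat a residual vector that is itself an expectation [6].

Fixed dimension has been studied for exact oracles. Vavasis [7] starts gradient descent from the best point of a grid, and our warm start follows his idea. Bubeck and Mikulincer [8] and Hollender and Zampetakis [9] obtain further gains by trapping the gradient flow. The recent preprint [10] proves whole-space lower bounds for exact oracles through a recursive arrangement of rooms. The landscape of Section 5 is of this general kind, and its valley in a sloping background goes back to [7]. We construct it in full because noisy observations require a specific second-moment estimate.

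We borrow several other tools. The search combines median elimination [11] with a sample allocation in the style of multilevel Monte Carlo [12]. Inequality (3) and the weighted summation in Lemma 2 follow Khaled and Richtárik [13]. The lower bound adapts Aaronson's path-resampling adversary [14] to noise. It also uses a hidden bump, a standard device in noisy global optimization (see, e.g., [15]).

## 3 Model and Challenges in Fixed Dimension

Let $S$ be a random nonnegative diagonal $N\times N$ matrix with $\mathbb E S=I$. An *evaluation* at $x$ draws a fresh $S$ and returns

$$J(x)=S^{1/2}\nabla F(x),\qquad \tilde g(x)=\nabla F(x)^\top SF(x).$$

*Single-row sampling* is the case $S=Ne_ie_i^\top$ with $i$ uniform. We write $o$ for the initial guess. Cubes are axis-parallel, and the *radius* of a cube is half its diagonal. Throughout,

$$d\ge3,\qquad\theta:=\frac1{d+2}.$$

The difficulty for the upper bound is the cost of comparing grid points. A grid of mesh $h$ around a minimizer contains a point that is $O(h^2)$-optimal. Estimating all $h^{-d}$ values separately to that accuracy costs $h^{-d-4}$ evaluations. We reduce the cost to $h^{-d-2}$ by estimating differences along a tree in which most edges are short.

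The difficulty for the lower bound is that an algorithm need not find the minimizer. Any point with a small gradient will do, so all such points must be hidden.

## 4 Complexity Analysis of the Warm-Started SLM Algorithm

In this section, $C$ denotes absolute constants. A *segment sample* on $[a,b]$ is the number $\tilde g(a+U(b-a))^\top(b-a)$, with a fresh $U$ uniform on $[0,1]$. It costs one evaluation. The following two procedures take a cube $Q$ centered at $o$ and real numbers $1\le M\le n$.

**Procedure Estimate$(Q,Z,M,n)$**, for $Z\subset Q$ with $|Z|\le M$.

1. Set $q=\lfloor(\log_2M)/d\rfloor$. For each $z\in Z$, choose nested dyadic subcubes of $Q$ of depths $0,\dots,q$ containing $z$. Call their centers $z^{(0)}=o,\dots,z^{(q)}$, and put $z^{(q+1)}=z$.
2. For $\ell=1,\dots,q+1$, set $m_\ell=\min\{2^{d\ell},M\}$. On each distinct edge $[z^{(\ell-1)},z^{(\ell)}]$, average $\lceil(n/m_\ell)(m_\ell/M)^{1/6}\rceil$ segment samples.
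3. Return, for each $z$, the sum $v(z)$ of the averages along its path.

**Procedure Search$(Q,M,n)$.**

1. Split $Q$ into $\lfloor M^{1/d}\rfloor^d$ equal cubes, and let $Z_0$ be their centers.
2. For $i=0,1,\dots$, while $|Z_i|\ge2$, run Estimate$(Q,Z_i,2^{-i}M,2^{-i/6}n)$. Let $Z_{i+1}$ consist of the $\lfloor|Z_i|/2\rfloor$ points with the smallest estimates.
3. Return the remaining point.

**Algorithm 1** (Warm-started SLM). Choose $o$, an integer $K\ge1$ and $\mu_0>0$.

1. Set $n=K/170$ and $n_j=2^{-j}n$. Let $Q_j$ be the cube with center $o$ and radius $2^j$.
2. For each $j\ge0$ with $n_j\ge1$, compute $z_j=\mathrm{Search}(Q_j,n_j^{d\theta},n_j)$. Let $v_j$ be the average of $\lceil n_j\rceil$ segment samples on $[o,z_j]$.
3. Let $x^0$ be the $z_j$ that minimizes $v_j+64^j/\sqrt n$. If $n<1$, let $x^0=o$.
4. Set $\mu=\mu_0K^{1/2+\theta}$. For $k=0,\dots,K-1$, evaluate $(J^k,\tilde g^k)$ at $x^k$ and set
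$$x^{k+1}=x^k-(J^{k\top}J^k+\mu I)^{-1}\tilde g^k.$$

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz.

**Assumption 2.** $\|J(x)\|\le\kappa$ for every $x$ and every draw of $S$.

**Assumption 3.** The minimum $f^*$ in (1) is attained at some $x^*$.

*Remark 1.* In [1] the Jacobian bound is written in expectation at the iterates, but the proof applies it to each draw. We use that form, at every $x$. The upper bounds below hold equally for the scaling $J=S\nabla F$ of [1], for which $\tilde g=J^\top F$. Assumption 3 is not needed for (2).

**Lemma 1.** *Under Assumptions 2 and 3, $\mathbb E\tilde g(x)=\nabla f(x)$, and*

$$\mathbb E\|\tilde g(x)\|^2\le G^2+A\,(f(x)-f^*)\quad\text{for all }x\tag{3}$$

*holds with $G^2=2\kappa^2f^*$ and $A=2\kappa^2$.*

*Proof.* Unbiasedness follows from $\mathbb ES=I$. Since $\tilde g=J^\top S^{1/2}F$, we have $\mathbb E\|\tilde g\|^2\le\kappa^2\,\mathbb E[F^\top SF]=2\kappa^2f$. ∎

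From now on, $(G,A)$ is any nonnegative pair satisfying (3). The bounded stochastic gradient of [1] is the case $A=0$.

**Lemma 2.** *Let Assumptions 1–3 hold. Run step 4 with any $\mu>0$ from a random point satisfying $\mathbb Ef(x^0)-f^*\le\delta$. Then, with $\Lambda=L+\kappa^4/\mu$,*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|^2\le\exp\Big(\frac{A\Lambda K}{2\mu^2}\Big)\Big(\frac{2\mu\delta}K+\frac{\Lambda G^2}\mu\Big).$$

*Proof.* The matrix $(J^{k\top}J^k+\mu I)^{-1}$ has norm at most $1/\mu$, and it differs from $I/\mu$ by at most $\kappa^2/\mu^2$ in norm. Write $g^k=\nabla f(x^k)$. Smoothness and Young's inequality give

$$\begin{aligned}f(x^{k+1})&\le f(x^k)-\frac{g^{k\top}\tilde g^k}\mu+\frac{\kappa^2}{\mu^2}\|g^k\|\|\tilde g^k\|+\frac L{2\mu^2}\|\tilde g^k\|^2\\&\le f(x^k)-\frac{g^{k\top}\tilde g^k}\mu+\frac{\|g^k\|^2}{2\mu}+\frac\Lambda{2\mu^2}\|\tilde g^k\|^2.\end{aligned}$$

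Let $\delta_k=\mathbb Ef(x^k)-f^*$ and $a=A\Lambda/(2\mu^2)$. Taking expectations and using (3),

$$\frac{\mathbb E\|g^k\|^2}{2\mu}\le(1+a)\delta_k-\delta_{k+1}+\frac{\Lambda G^2}{2\mu^2}.$$

Divide by $(1+a)^{k+1}$ and sum over $k<K$. The terms in $\delta_k$ telescope, and $1\le(1+a)^{k+1}\le e^{aK}$. ∎

For a cube $Q$, put $G_Q^2=\sup_{x\in Q}\mathbb E\|\tilde g(x)\|^2$. A segment sample on $[a,b]\subset Q$ has mean $f(b)-f(a)$ and variance at most $G_Q^2\|b-a\|^2$.

**Lemma 3.** *Let $Q$ have radius $R$. Estimate uses at most $9n$ evaluations, and each error $e(z)=v(z)-f(z)+f(o)$ satisfies*

$$\mathbb E\,e(z)^2\le18\,G_Q^2R^2M^{1-2/d}/n.$$

*Proof.* Level $\ell$ has at most $m_\ell$ edges. Their length is $2^{-\ell}R$ for $\ell\le q$, and at most $2^{-q}R$ for $\ell=q+1$. In both cases it is at most $2Rm_\ell^{-1/d}$. Since $m_\ell/M\le8^{\ell-q}$ for $\ell\le q$,

$$\sum_\ell(m_\ell/M)^{1/6}\le1+\sum_{i\ge0}2^{-i/2}<4.5.$$

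The cost is thus at most $\sum_\ell\big(m_\ell+n(m_\ell/M)^{1/6}\big)\le4.5M+4.5n\le9n$. The averages along a path are independent and unbiased, so

$$\mathbb E\,e(z)^2\le\frac{4G_Q^2R^2M^{1-2/d}}n\sum_\ell(m_\ell/M)^{1-2/d-1/6}.$$

The last exponent is at least $1/6$ because $d\ge3$. ∎

**Lemma 4.** *Search uses at most $83n$ evaluations. If Assumptions 1–3 hold, $Q$ has radius $R$ and $x^*\in Q$, then its output $z$ satisfies*

$$\mathbb Ef(z)-f^*\le2LR^2M^{-2/d}+C\,G_QR\,M^{1/2-1/d}/\sqrt n.$$

*Proof.* In round $i$ we have $2\le|Z_i|\le2^{-i}M\le2^{-i/6}n$, so Lemma 3 applies. The total cost is at most $9n\sum_i2^{-i/6}\le83n$. Given $Z_i$, each error has root mean square at most $2^{-i/12}\eta$, where $\eta^2=18G_Q^2R^2M^{1-2/d}/n$.

Let $z^\circ$ minimize $f$ on $Z_i$. If $z^\circ$ is discarded, every survivor $z$ satisfies $f(z)\le f(z^\circ)+|e(z^\circ)|+|e(z)|$. At least $|Z_i|/3$ points survive, so averaging over them gives

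$$\min_{Z_{i+1}}f\le\min_{Z_i}f+|e(z^\circ)|+\frac3{|Z_i|}\sum_{z\in Z_i}|e(z)|.$$

This also holds if $z^\circ$ survives. The expected loss over all rounds is therefore at most $4\eta\sum_i2^{-i/12}\le C\eta$.

Finally, $Z_0$ contains a point within $2RM^{-1/d}$ of $x^*$. Since $\nabla f(x^*)=0$, its value is at most $f^*+2LR^2M^{-2/d}$. ∎

**Lemma 5.** *Let Assumptions 1–3 hold, and put*

$$R=\max\{1,\sqrt d\,\|x^*-o\|_\infty\},\qquad B=G^2+(1+L+AL)R^6.$$

*Steps 1–3 use at most $K$ evaluations, and $\mathbb Ef(x^0)-f^*\le CBK^{-2\theta}$.*

*Proof.* The cost is at most $\sum_j85n_j\le K$. Let $i=\lceil\log_2R\rceil$. Then $x^*\in Q_i$, $2^i\le2R$ and $\|x^*-o\|\le R$.

If $n_i<1$, then $K\le340R$ and $x^0\in Q_i$. In that case $f(x^0)-f^*\le\frac92LR^2\le CLR^3K^{-2\theta}$.

Now suppose $n_i\ge1$, and put $\Gamma^2=G^2+2ALR^2$. On $Q_j$ we have $f-f^*\le L(2^j+R)^2/2$. Hence $G_{Q_j}\le2^j\Gamma$ for all $j$, and $G_{Q_i}\le2\Gamma$. Lemma 4 gives

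$$\mathbb Ef(z_i)-f^*\le C(LR^2+\Gamma R)\,n_i^{-2\theta}\le C(LR^3+\Gamma R^2)\,n^{-2\theta}.$$

The errors $e_j=v_j-f(z_j)+f(o)$ satisfy $\mathbb Ee_j^2\le32^j\Gamma^2/n$. Let $p_j=64^j/\sqrt n$, and let $\hat\jmath$ be the selected index. The selection rule and the inequality $|e|\le p+e^2/(4p)$ give

$$f(x^0)\le f(z_i)+|e_i|+p_i+|e_{\hat\jmath}|-p_{\hat\jmath}\le f(z_i)+2p_i+\sum_j\frac{e_j^2}{2p_j}.$$

The last two terms have expectation at most $(128R^6+\Gamma^2)/\sqrt n$. We conclude with $n^{-1/2}\le n^{-2\theta}$ and $\Gamma R^2\le\Gamma^2+R^4$. ∎

**Theorem 1.** *Let $d\ge3$ and let Assumptions 1–3 hold. For every $K\ge1$ and $\mu_0>0$, Algorithm 1 uses at most $2K$ evaluations and satisfies*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|^2\le\frac D{K^{\frac12+\frac1{d+2}}},\qquad D:=e^{A\Lambda_0/(2\mu_0^2)}\Big(C\mu_0B+\frac{\Lambda_0G^2}{\mu_0}\Big).$$

*Here $\Lambda_0=L+\kappa^4/\mu_0$, $B$ is defined in Lemma 5, and $C$ is absolute.*

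*Proof.* Apply Lemma 2 with $\delta=CBK^{-2\theta}$ and $\mu=\mu_0K^{1/2+\theta}$. We have $\Lambda\le\Lambda_0$ and $K/\mu^2\le1/\mu_0^2$. Both $\mu\delta/K$ and $1/\mu$ are proportional to $K^{-1/2-\theta}$. ∎

**Corollary 1.** *In the setting of Theorem 1, a uniformly chosen iterate $\hat x$ satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ with a budget of $O(\epsilon^{-4+8/(d+4)})$ evaluations.*

*Proof.* Solve $DK^{-1/2-\theta}\le\epsilon^2$ for $K$. ∎

The constant $D$ is crude because Algorithm 1 knows nothing about the problem. For known positive $L$, $G$ and $R$, define

$$\rho=\frac{G^2}{L^2R^2K},\qquad\Psi=L^2R^2\rho^{1/2+\theta}.\tag{4}$$

**Corollary 2.** *Let $d\ge3$, let Assumptions 1–3 hold, and let (3) hold with $A=0$. Suppose $x^*$ lies in the cube $Q$ with center $o$ and radius $R$. Set $M=\rho^{-d\theta}$ and $\mu=LG^2/\Psi$. Let $K$ be large enough that $1\le M\le K/83$ and $\mu\ge\kappa^4/L$. Then $K$ SLM iterations from $x^0=\mathrm{Search}(Q,M,K/83)$ satisfy*

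$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|^2\le C\Psi,$$

*with at most $2K$ evaluations in total.*

*Proof.* Lemma 4 gives $\delta=CLR^2\rho^{2\theta}$. In Lemma 2 we then have $\mu\delta/K\le C\Psi$ and $\Lambda G^2/\mu\le2\Psi$. ∎

## 5 Construction Details of a Hard Landscape

In Sections 5 and 6 we take $d\ge23$, and $c,C$ denote positive constants depending only on $d$. Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$. We call $t$ time and use dots for one-variable derivatives. Given $n\ge2$, we build a valley of duration of order $n$ along a random path $y=\gamma(t)$.

**Wells.** Let $\psi(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It satisfies $\min\{\psi,1-\psi\}\le\dot\psi$. The *well* with center $z$ and radius $w$ is

$$\chi_{z,w}(y)=1-\psi(\|y-z\|/w-1).$$

It equals $1$ for $\|y-z\|\le w$ and $0$ for $\|y-z\|\ge2w$.

Let $r(a)=1$ for $a\le1$, and $r(a)=1+\psi(a-1)a^{0.51}$ for $a>1$. This function is nondecreasing, with $|\dot r|\le C$, $|\ddot r|\le C/r$ and $\int_0^\infty r^{-2}<\infty$.

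**Blocks.** Put $W_k=W^{(5/4)^k}$ for $k\ge-1$, where $W$ is a large constant. A level-0 block, or *leaf*, is a time interval of length $T_0=W_1$ on which $\gamma$ is constant. For $k\ge1$, the *center* $z$ of a level-$k$ block is the value of $\gamma$ at its start. The block consists of the following phases, in order:

- an *opening*, during which $\gamma=z$;
- $M_k$ repetitions of a *move* followed by a level-$(k-1)$ block, called a child;
- one final move;
- a *closing*, during which $\gamma$ is constant.

Each opening, move and closing lasts $W_k$. In such a phase starting at $t_0$, write $\alpha(t)=\psi((t-t_0)/W_k)$. During a move,

$$\gamma(t)=(1-\alpha(t))\,\gamma(t_0)+\alpha(t)\,(z+W_k\xi/4),$$

where $\xi$ is a fresh uniform point of the unit ball of $\mathbb R^{d-1}$.

The block lasts $T_k=M_k(T_{k-1}+W_k)+3W_k$. Let $M_k$ be the least positive integer for which $T_k\ge2^kW_{k+1}$. For $W$ large and all $k\ge1$,

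$$W_k\ge8W_{k-1},\qquad T_k\le2^{k+1}W_{k+1},\qquad r(2T_k+3)\le W_{k-2}.\tag{5}$$

The second bound follows by induction from the minimality of $M_k$. The third follows from $W_{k+1}=W_{k-2}^{125/64}$ and $0.51\cdot125/64<1$.

By induction, $\gamma$ stays within $(W_k+\dots+W_1)/4\le W_k/2$ of the center throughout a level-$k$ block. Hence $\|\dot\gamma\|\le C$ always, and $\|\ddot\gamma\|\le C/W_k$ during a level-$k$ move.

A level-$k$ block has $n_k=M_1\cdots M_k$ leaves, with $n_0=1$. Since $T_k\le M_kT_{k-1}(1+2^{3-k})$, we have $n_k\le T_k\le Cn_k$. Choose $\ell$ with $n_{\ell-1}<n\le n_\ell$. The *root* is a level-$\ell$ block with center $0$ and only $\lceil n/n_{\ell-1}\rceil$ children. It has between $n$ and $2n$ leaves and occupies an interval $[0,T]$, where $W_\ell\le T\le\min\{T_\ell,Cn\}$. We extend $\gamma$ by constants outside $[0,T]$, and write $\omega$ for the collection of all $\xi$.

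**Layers.** For each $s>-3$ we define a layer $\chi^s(t,y)$, whose *age* is $t-s$. A *free* layer equals $\chi_{\gamma(t),r(t-s)}(y)$.

Set $\sigma_{\rm root}=-3$. For any other block $\mathcal B$, let $\sigma_{\mathcal B}$ be its starting time minus one, and let $\mathcal B^+$ be its parent. During its time interval, a non-root block $\mathcal B$ of level $k\ge1$ and center $z$ *holds* the layers $s\in(\sigma_{\mathcal B^+},\sigma_{\mathcal B}]$. A held layer equals

$$\chi^s=\begin{cases}\chi_{z,\,(1-\alpha)r(t-s)+\alpha W_k}&\text{in the opening of }\mathcal B,\\ \chi_{z,W_k}&\text{between the opening and the closing},\\ (1-\alpha)\chi_{z,W_k}+\alpha\,\chi_{\gamma(t),r(t-s)}&\text{in the closing of }\mathcal B.\end{cases}$$

Nested blocks hold disjoint ranges of $s$. A layer that is not held is free. We record three facts.

- **(a)** A layer of age less than one is free and equals $\chi^\circ(t,y):=\chi_{\gamma(t),1}(y)$.
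- **(b)** A layer held by a level-$k$ block has $r(t-s)\le W_{k-1}$, by (5). In the closing it also has $r(t-s)\ge2$, and its wide well equals $1$ on the support of its narrow well.
- **(c)** A layer that is free during a level-$k$ block $\mathcal B$, with $k\ge1$, has $s>\sigma_{\mathcal B}$. Hence $r(t-s)\le W_{k-2}$.

**The Landscape.** Let $H(t)=\int_{-\infty}^t\psi$ and $\zeta(t)=1-\psi(t/T-1)$. Define

$$I(t,y)=2\int_{-3}^t\psi(s+3)\,\chi^s(t,y)\,ds\quad(t>-3),\qquad I=0\quad(t\le-3),$$

$$\Phi_\omega(t,y)=2H(t+1)-t+H\big(\|y\|-1-H(t)\big)-\zeta(t)I(t,y).$$

Let $\mathcal D_\omega=\{(t,y):\|y-\gamma(T)\|\le2\}$.

**Lemma 6.** *The gradient of $\Phi_\omega$ is $C$-Lipschitz and has norm at most $C\sqrt n$. Moreover, $-Cn\le\Phi_\omega(x)\le C(1+\|x\|)$, and $\Phi_\omega(x)$ does not depend on $\omega$ when $\|x\|\ge Cn$.*

*Proof.* Fix a layer and write $r=r(t-s)$. Each of its wells has radius at least $r$. By (b) and (c), the centers and radii have first derivatives at most $C$ and second derivatives at most $C/r$. The weights in a closing have first and second derivatives at most $C/r$ and $C/r^2$. The phases join in a $C^1$ way because $\dot\psi(0)=\dot\psi(1)=0$.

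Since $\chi_{z,w}(y)=\chi_{0,1}((y-z)/w)$, the chain rule bounds the first derivatives of $\chi^s$ in $(t,y)$ by $C/r$. It bounds the second derivatives by $C/r^2$ almost everywhere.

By (a), the boundary term in $\partial_tI$ is $2\psi(t+3)\chi^\circ$. As $\int r^{-2}<\infty$, the gradient of $I$ is $C$-Lipschitz. For $t\le2T$ we have $0\le I\le CT$ and $\|\nabla I\|\le C+C\int_0^{2T+3}r^{-1}\le C\sqrt T$.

The cutoff $\zeta$ vanishes for $t\ge2T$, and its first two derivatives are $O(1/T)$ and $O(1/T^2)$. Thus $\zeta I$ obeys the same bounds everywhere, and it is supported in $\|x\|\le CT$. The rest of $\Phi_\omega$ is deterministic and nonnegative, with a bounded Lipschitz gradient. ∎

**Lemma 7.** *$\|\nabla\Phi_\omega\|\ge c$ outside $\mathcal D_\omega$.*

*Proof.* Fix $(t,y)\notin\mathcal D_\omega$. Each layer is a convex combination of at most two wells. Let $p_s$ be the same combination of the norms of their $y$-gradients, and put

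$$Y=\psi\big(\|y\|-1-H(t)\big)+2\zeta(t)\int_{-3}^t\psi(s+3)\,p_s\,ds.$$

We first show that the contributions to $\nabla_y\Phi_\omega$ cannot cancel. Every well has a center $z$ and a radius $w$ with $\|\gamma(t)-z\|\le w/2$. The same holds for the background term with $z=0$ and $w=1+H(t)$, because $\gamma=0$ until time $W_\ell$ and $\|\gamma\|\le W_\ell/2$ afterwards.

Each nonzero contribution is a positive multiple of $y-z$ with $\|y-z\|\ge w$. Its angle with $y-\gamma(t)$ therefore has cosine at least $1/3$. Thus $\|\nabla_y\Phi_\omega\|\ge Y/3$, and we may assume that $Y$ is below a small constant.

Differentiating in time gives

$$\partial_t\Phi_\omega=2\psi(t+1)-1-2\zeta\,\psi(t+3)\chi^\circ-\dot\zeta I+X+E.$$

Here $E$ collects the motion of centers and radii, so $|E|\le CY$. The term $X$ integrates $2\zeta\,\psi(s+3)\,\dot\alpha\,(\chi_{z,W_k}-\chi_{\gamma(t),r(t-s)})$ over the layers in a closing. By (b), $X\ge0$, and $X=0$ when $\|y-\gamma(t)\|\le2$. Also $-\dot\zeta I\ge0$, with equality for $t\le T$.

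If $t\le-1$, then $X=0$ and $\partial_t\Phi_\omega\le-1+CY$. If $t\ge T$, then $\chi^\circ=0$ and $\partial_t\Phi_\omega\ge1-CY$.

For $-1<t<T$, fact (a) gives $Y\ge2\|\nabla_y\chi^\circ\|\ge2\min\{\chi^\circ,1-\chi^\circ\}$. There are two cases.

- If $\chi^\circ\ge1-Y/2$, then $X=0$ and $\partial_t\Phi_\omega\le-1+CY$.
- If $\chi^\circ\le Y/2$, then $\|y-\gamma(t)\|>3/2$. For $t\le0$ this would force $Y\ge\psi(1/2)=1/2$. Hence $t>0$ and $\partial_t\Phi_\omega\ge1-CY$.

In every case $|\partial_t\Phi_\omega|\ge1/2$. ∎

Choose a leaf uniformly, and form $\omega'$ from $\omega$ by redrawing the variables $\xi$ of all moves after that leaf. The pair $(\omega,\omega')$ is exchangeable. Write $\gamma'$ for the path of $\omega'$.

**Lemma 8.** *We have $\mathbb P(\mathcal D_\omega\cap\mathcal D_{\omega'}\ne\emptyset)\le1/10$. For every $x$,*

$$\mathbb E\big[(\Phi_\omega(x)-\Phi_{\omega'}(x))_+^2\,\big|\,\omega\big]\le C/n.$$

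*Proof.* The final move of the root is always redrawn. Hence $\|\gamma'(T)-\gamma(T)\|\le4$ has probability at most $(16/W_\ell)^{d-1}\le1/10$.

Fix $\omega$ and $x=(t,y)$. There are at least $n$ leaves, so it suffices to bound by $C$ the sum over leaves $j$ of the expectation given that $j$ is chosen. The two functions agree at $x$ unless $t$ is after leaf $j$ and $t\le2T$. We count $[T,2T]$ as part of the root's closing. Fact (c) remains true by (5).

Let $\mathcal B$, of level $k$, be the smallest block containing both $j$ and $t$. The wide wells of $\mathcal B$ and of its ancestors, and their weights, are the same for $\omega$ and $\omega'$. All other wells have total weight at most $CT_{k+1}$ in $I$. By (b) and (c), for $\omega'$ they are supported within $3W_{k-1}$ of $\gamma'(t)$. Since wells are nonnegative,

$$(\Phi_\omega(x)-\Phi_{\omega'}(x))_+\le CT_{k+1}\,\mathbf 1\{\|y-\gamma'(t)\|\le3W_{k-1}\}.\tag{6}$$

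The point $\gamma'(t)$ is a linear combination of the variables $\xi$ with deterministic scalar coefficients. Put $\nu_k=T_kT_{k+1}^2(W_{k-1}/W_k)^{d-1}$. Consider the move that immediately follows the child of $\mathcal B$ containing $j$.

*Case 1: $t$ is at or after the midpoint of that move.* Some redrawn $\xi$ belonging to a move of $\mathcal B$ has coefficient at least $W_k/8$ in $\gamma'(t)$. Conditioning on the other variables, the event in (6) has probability at most $C(W_{k-1}/W_k)^{d-1}$. The block $\mathcal B$ has at most $T_k$ leaves, so these leaves contribute at most $C\nu_k$.

*Case 2: $t$ is in the first half of that move.* Only free layers differ. They have total weight at most $CT_k$ and radii at most $W_{k-2}$, and $j$ must lie in the child just completed. If $k=1$, this is a single leaf, which contributes at most $CT_1^2\le C$.

If $k\ge2$, the final move of that child is redrawn, and its variable has coefficient at least $W_{k-1}/8$ in $\gamma'(t)$. The free layers of $\omega'$ therefore reach $y$ with probability at most $C(W_{k-2}/W_{k-1})^{d-1}$. The child has at most $T_{k-1}$ leaves, which contribute at most $C\nu_{k-1}$.

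For fixed $t$, there is at most one block $\mathcal B$ at each level. By (5) and $d\ge23$,

$$\nu_k\le C\,8^k\,W_k^{\frac54+\frac{25}8-\frac{d-1}5}\le C\,8^k\,W_k^{-1/40}.$$

This is summable, because $W_k$ grows doubly exponentially. ∎

## 6 Lower Bound and Optimality Assessment

We now add a hidden global minimizer to the landscape and turn the result into a least squares problem. A *noise variable* has density $\cos^2(\pi z/2)$ on $[-1,1]$. We write TV for total variation distance.

**Lemma 9.** *A deterministic procedure makes $K'$ adaptive queries $v_1,\dots,v_{K'}$. In one model, query $v$ returns $m(v)$ plus a fresh noise variable. In another, it returns $m'(v)$ plus a fresh noise variable. Let $P_q$ and $P'_q$ be the densities of the first $q$ answers. Then*

$$\mathrm{TV}(P_{K'},P'_{K'})^2\le10\sum_{q=1}^{K'}\int\min\{P_{q-1},P'_{q-1}\}\,\big(m(v_q)-m'(v_q)\big)^2.$$

*Proof.* For densities $p,p'$, put

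$$\Delta(p,p')=\int\frac{(p-p')^2}{p+p'}=2-4\int\frac{pp'}{p+p'},$$

with $0/0=0$. Cauchy-Schwarz gives $\mathrm{TV}^2\le\Delta/2$. For $a,b>0$, expanding $p$ and $p'$ around $(ap+bp')/(a+b)$ gives

$$\frac{ab}{a+b}-\int\frac{ab\,pp'}{ap+bp'}=\frac{a^2b^2}{(a+b)^2}\int\frac{(p-p')^2}{ap+bp'}\le\min\{a,b\}\,\Delta(p,p').$$

The left side vanishes if $ab=0$. Take $a=P_{q-1}$ and $b=P'_{q-1}$, and let $p,p'$ be the conditional densities of answer $q$. Integrating over the earlier answers,

$$\Delta(P_q,P'_q)-\Delta(P_{q-1},P'_{q-1})\le4\int\min\{P_{q-1},P'_{q-1}\}\,\Delta(p,p').$$

The square root of the noise density has a weak derivative with squared $L^2$ norm $\pi^2/4$. Hence

$$\Delta(p,p')\le2\int(\sqrt p-\sqrt{p'})^2\le5\big(m(v_q)-m'(v_q)\big)^2.$$

Summing over $q$ proves the claim. ∎

A *row query* chooses any $i$ and $x$ and receives $F_i(x)$ and $\nabla F_i(x)$. Rows may be revisited. An evaluation under single-row sampling is one row query.

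**Theorem 2.** *Let $d\ge23$ and $L,G,R,\kappa>0$. Let $K$ be sufficiently large in terms of these, and then let $N$ be sufficiently large. For every randomized algorithm making at most $K$ row queries, there is a problem (1) with the following properties.*

1. *Under single-row sampling, Assumptions 1–3 hold, and (3) holds with $A=0$.*
2. *Every minimizer lies in the cube $Q$ with center $o$ and radius $R$.*
3. *With probability at least $1/5$, the output $\hat x$ satisfies*
$$\|\nabla f(\hat x)\|^2\ge c\,\Psi=c\,L^2R^2\Big(\frac{G^2}{L^2R^2K}\Big)^{\frac12+\frac1{d+2}},$$
*where $c>0$ depends only on $d$.*

*Proof.* Replacing $F(x)$ by $F(o+Rx)/(R\sqrt L)$, we may assume $o=0$ and $L=R=1$. Then $\rho=G^2/K$.

**Spline approximation.** Let $\beta$ be the tensor-product cubic B-spline. It is nonnegative, of class $C^2$ and supported in $[-2,2]^d$, and its integer translates reproduce affine functions. For $0<\tau\le1$, put

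$$\tilde\Phi_\omega(x)=\sum_{a\in\mathbb Z^d}\Phi_\omega(\tau a)\,\beta(x/\tau-a).$$

After subtracting the tangent plane of $\Phi_\omega$ at $x$, the coefficients near $x$ are $O(\tau^2)$. Hence $\|\nabla\tilde\Phi_\omega-\nabla\Phi_\omega\|\le C\tau$ and $\|\nabla^2\tilde\Phi_\omega\|\le C$. Each value of $\tilde\Phi_\omega$ is a convex combination of nearby values of $\Phi_\omega$. We fix $\tau$ small enough that Lemmas 6 and 7 also hold for $\tilde\Phi_\omega$, with new constants.

**The instance.** For small constants $c_0,c_1,\eta$ depending only on $d$, set

$$h=(\eta\rho)^\theta,\qquad\varepsilon^2=\eta h\sqrt\rho,\qquad n=c_1h^2/\varepsilon^2.$$

As $K\to\infty$, we have $h\to0$, $n\to\infty$ and $\varepsilon/h^2\to0$. The last limit uses $\theta<1/6$.

Choose a set $\mathcal P$ of at least $ch^{-d}$ points whose bumps $\beta((x-p)/h)$ have disjoint supports $U_p\subset Q$. Draw $p^*\in\mathcal P$ uniformly, independently of $\omega$, and define

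$$\begin{aligned}f_i(x)=\frac{G^2}{\kappa^2}&+c_0\sum_{a\in\mathbb Z^d}\big(\varepsilon^2\Phi_\omega(\tau a)+\varepsilon GZ_{i,a}\big)\,\beta\Big(\frac x{\tau\varepsilon}-a\Big)\\&+c_0\sum_{p\in\mathcal P}\big(-h^2\mathbf 1\{p=p^*\}+hG\hat Z_{i,p}\big)\,\beta\Big(\frac{x-p}h\Big).\end{aligned}$$

The $Z_{i,a}$ and $\hat Z_{i,p}$ are independent noise variables, with one exception: $Z_{i,a}=0$ when $\tau a$ is outside the ball of radius $Cn$ in Lemma 6. The coefficients outside that ball are deterministic.

For $c_0$ small and $K$ large,

$$\|\nabla f_i\|\le Cc_0(\varepsilon\sqrt n+h+G)\le G,\qquad f_i\ge\frac{G^2}{2\kappa^2}.$$

Set $F_i=\sqrt{2f_i/N}$. These residuals are of class $C^2$, and $f=N^{-1}\sum_if_i$. Single-row sampling gives $\tilde g=\nabla f_i$ and $\|J\|=\|\nabla f_i\|/\sqrt{2f_i}\le\kappa$. Thus Assumption 2 holds, and so does (3) with $A=0$.

Without noise, the objective would be

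$$\bar f(x)=G^2/\kappa^2+c_0\varepsilon^2\tilde\Phi_\omega(x/\varepsilon)-c_0h^2\beta((x-p^*)/h).$$

Each row has finitely many noise variables, all centered. So for $N$ large there is an event $\mathcal E$ of probability at least $0.95$ on which $f-\bar f$ and its first two derivatives are bounded by $\varepsilon^3$. On $\mathcal E$, Assumption 1 holds if $c_0$ is small.

Outside $U_{p^*}$ we have $\bar f-G^2/\kappa^2\ge-Cc_0c_1h^2$, whereas

$$\bar f(p^*)-G^2/\kappa^2\le c_0\big(C\varepsilon-\beta(0)h^2\big).$$

Fix $c_1$ with $Cc_1\le\beta(0)/4$. For large $K$, on $\mathcal E$, the function $f$ then attains its minimum, and only inside $U_{p^*}\subset Q$. This proves properties 1 and 2 on $\mathcal E$. Lemma 7 also gives, on $\mathcal E$,

$$\|\nabla f(x)\|\ge c\,\varepsilon\qquad\text{for }x\notin\varepsilon\mathcal D_\omega\cup U_{p^*}.\tag{7}$$

**Reduction to noisy queries.** Fix the random seed of the algorithm. We do not condition on $\mathcal E$ in what follows. A row query is answered by revealing at most $4^d+1$ coefficients of that row. After normalization, each newly revealed random coefficient is a fresh noise variable plus

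$$(\varepsilon/G)\,\Phi_\omega(\tau a)\qquad\text{or}\qquad-(h/G)\,\mathbf 1\{p=p^*\}.$$

The algorithm is therefore simulated by $K'=(4^d+1)K$ queries as in Lemma 9, padded with queries of mean zero. Let $P^{\omega,p}$ be the law of the answers given $\omega$ and $p^*=p$. Let $P^\omega$ be their law when the indicator is replaced by zero.

**The end of the valley stays hidden.** Put $u=\Phi_\omega(\tau a)-\Phi_{\omega'}(\tau a)$. For every $q$,

$$\min\{P_q^\omega,P_q^{\omega'}\}\,u^2\le P_q^\omega\,u_+^2+P_q^{\omega'}(-u)_+^2.$$

The next query is a function of the previous answers alone. Lemmas 8 and 9 and exchangeability therefore give

$$\mathbb E\,\mathrm{TV}(P^\omega,P^{\omega'})^2\le\frac{CK\varepsilon^2}{G^2n}\le C\eta^2.$$

For small $\eta$, the mean distance is at most $0.1$. When $\mathcal D_\omega$ and $\mathcal D_{\omega'}$ are disjoint,

$$P^\omega(\hat x\in\varepsilon\mathcal D_\omega)+P^{\omega'}(\hat x\in\varepsilon\mathcal D_{\omega'})\le1+\mathrm{TV}(P^\omega,P^{\omega'}).$$

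They intersect with probability at most $0.1$. Averaging gives $\mathbb E\,P^\omega(\hat x\in\varepsilon\mathcal D_\omega)\le0.6$.

**The minimizer stays hidden.** Apply Lemma 9 to $P^\omega$ and $P^{\omega,p}$, bounding the minimum by the first density. Each query concerns at most one $p$, so

$$\frac1{|\mathcal P|}\sum_p\mathrm{TV}(P^\omega,P^{\omega,p})^2\le\frac{10K'h^2}{G^2|\mathcal P|}\le\frac{Ch^{d+2}}\rho=C\eta.$$

For small $\eta$, this mean distance is also at most $0.1$. The sets $U_p$ are disjoint, so the average of $P^\omega(\hat x\in U_p)$ is at most $1/|\mathcal P|\le0.05$.

Under the true law, the output thus lies in $\varepsilon\mathcal D_\omega\cup U_{p^*}$ with probability at most $0.6+0.05+0.1=0.75$. Hence, with probability at least $0.2$, the event $\mathcal E$ holds and the output misses this set.

This holds for every seed, so some instance in $\mathcal E$ makes the algorithm miss the set with probability at least $1/5$. Property 3 now follows from (7) and $\varepsilon^2=\eta^{1+\theta}\rho^{1/2+\theta}$. ∎

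## 7 Conclusion

For smooth least squares problems with $d\ge3$ parameters, a bounded sampled Jacobian and an attained minimum, a sampled warm start improves the SLM rate from $K^{-1/2}$ to $K^{-1/2-1/(d+2)}$. It needs no uniform bound on the stochastic gradient and at most doubles the number of minibatches. For $d\ge23$, Corollary 2 and Theorem 2 show that the quantity $\Psi$ in (4) is the minimax error, up to a factor depending on $d$. This holds for large $K$, with bounded stochastic gradients, a minimizer in a given cube and unrestricted $N$.

The gain $K^{1/(d+2)}$ grows slowly when $d=30$, and we claim no practical speedup for adaptive optics. Our results do not determine the optimal exponent for $d\le22$.

## References

1. Hong, Y., Bergou, E.H., Doucet, N., Zhang, H., Cranney, J., Ltaief, H., Gratadour, D., Rigaut, F., Keyes, D.: Outsmarting the atmospheric turbulence for ground-based telescopes using the stochastic Levenberg-Marquardt method. Euro-Par (2021)
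2. Ghadimi, S., Lan, G.: Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim. 23 (2013)
3. Arjevani, Y., Carmon, Y., Duchi, J.C., Foster, D.J., Srebro, N., Woodworth, B.: Lower bounds for non-convex stochastic optimization. Math. Program. 199 (2023)
4. Fang, C., Li, C.J., Lin, Z., Zhang, T.: SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS (2018)
5. Bergou, E., Diouane, Y., Kungurtsev, V., Royer, C.W.: A stochastic Levenberg-Marquardt method using random models with complexity results. arXiv:1807.02176
6. Tran-Dinh, Q., Pham, N.H., Nguyen, L.M.: Stochastic Gauss-Newton algorithms for nonconvex compositional optimization. arXiv:2002.07290
7. Vavasis, S.A.: Black-box complexity of local minimization. SIAM J. Optim. 3 (1993)
8. Bubeck, S., Mikulincer, D.: How to trap a gradient flow. arXiv:2001.02968
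9. Hollender, A., Zampetakis, M.: The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157
10. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959
11. Even-Dar, E., Mannor, S., Mansour, Y.: Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. J. Mach. Learn. Res. 7 (2006)
12. Giles, M.B.: Multilevel Monte Carlo path simulation. Oper. Res. 56 (2008)
13. Khaled, A., Richtárik, P.: Better theory for SGD in the nonconvex world. Trans. Mach. Learn. Res. (2023)
14. Aaronson, S.: Lower bounds for local search by quantum arguments. SIAM J. Comput. 35 (2006)
15. Wang, Y., Balakrishnan, S., Singh, A.: Optimization of smooth functions with noisy observations: Local minimax rates. arXiv:1803.08586
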